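# Knapsack and Cluster Facets of the Prize Collecting Traveling Salesman Polytope

Claude

*Autonomous unpublished manuscript*

The Prize Collecting Traveling Salesman (PCTS) polytope is the convex hull of the directed cycles that collect a prescribed amount of prize money. We study it on complete digraphs with $n\ge5$ nodes, none of which is indispensable or sufficient by itself. Balas derived facets of this polytope from cutsets and from lifted minimal covers. We show that his criterion for lifted covers is false, and we place both families in a larger one, whose members bound a weighted sum of the cutsets of disjoint clusters. We characterize the facet defining members whenever two or more nodes lie outside the clusters. For every nontrivial knapsack facet with a zero coefficient, we find the exact dimension of the corresponding face of the PCTS polytope. No zero coefficient is needed for a knapsack facet lifted from a minimal cover of at most $n-3$ nodes with integer lifting coefficients, not all zero. In $O(n^2)$ operations we either certify that it defines a facet of the PCTS polytope or strengthen it to an inequality that does.

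## 1. INTRODUCTION

In the Prize Collecting Traveling Salesman Problem of Balas [1], each node $i$ of a complete digraph $G=(N,A)$ carries a prize $w_i$. One seeks a cycle that collects at least $w_0$ and minimizes the cost of its arcs plus penalties for the nodes it misses.

We write $v(X)=\sum_{i\in X}v_i$ for any vector $v$, and put $n=|N|$ and $U=w(N)-w_0$. A set $V\subseteq N$ is *feasible* if $w(V)\ge w_0$, and is a *cover* if $w(V)>U$. A *tour* is a directed cycle of length at least 2 with a feasible node set. We are concerned with two polytopes:

$$P^*=\operatorname{conv}\{x\in\{0,1\}^A \mid x \text{ is the incidence vector of a tour}\},$$

$$KP=\operatorname{conv}\{y\in\{0,1\}^N \mid wy\ge w_0\}.$$

For $H\subseteq N$ and $i\in N$, let

$$u(H)=\sum_{i\in H}\sum_{j\notin H}x_{ij},\qquad y_i=u(\{i\}).$$

The loop variables of [1] are $x_{ii}=1-y_i$, so these are the PCTS and knapsack polytopes of that paper in other coordinates. We assume throughout that

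$$n\ge5,\qquad 0\le w_i\le U \ \text{ and }\ w_i<w_0\quad (i\in N). \tag{1.1}$$

Balas [1, Theorem 4.2] showed that if $2\le|S|\le n-2$ and both $S$ and $N\setminus S$ are covers, then

$$u(S)\ge1 \tag{1.2}$$

defines a facet of $P^*$. His result on the knapsack constraint concerns the inequality

$$y(S)+\sum_{t\in T}\alpha_ty_t\ge1+\alpha(T), \tag{1.3}$$

where $S$ is a minimal cover, $T\subseteq N\setminus S$, and the $\alpha_t$ are positive integers. We call (1.3) a *lifted cover facet* if it defines a facet of $KP$. Theorem 4.8 of [1] asserts that a lifted cover facet with $S\cup T\ne N$ defines a facet of $P^*$ exactly when $T\neq\emptyset$. The condition $w_i\le U$ is also assumed there, and $w_i<w_0$ is automatic whenever either theorem asserts a facet.

The condition $T\ne\emptyset$ is in fact not sufficient.

**Example 1.1.** Let $w=(2,2,4,5,1,1)$ and $w_0=8$, so that $U=7$. With $S=\{1,2,3\}$, $T=\{4\}$ and $\alpha_4=1$, inequality (1.3) is $y_1+y_2+y_3+y_4\ge2$. It is valid because any three of the first four nodes form a cover. Equality holds for the complements of $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, $\{1,4\}$, $\{1,2,5\}$ and $\{1,2,6\}$. These are feasible and affinely independent, so we have a lifted cover facet. A tour through nodes 1 and 2 that attained equality would miss nodes 3 and 4, which form a cover. Hence $x_{12}=x_{21}=0$ on the corresponding face of $P^*$, and this face is not a facet.

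In this paper we obtain exact criteria for much larger classes of inequalities.

Section 2 introduces the cluster inequalities, which include (1.2) and all nontrivial facets of $KP$. Theorem 2.4 characterizes those that define facets of $P^*$, provided two or more nodes lie outside the clusters.

Section 3 treats arbitrary nontrivial facets of $KP$, whether or not they come from covers. Under the hypothesis of [1] that some coefficient is zero, Theorem 3.2 gives the dimension of the corresponding face of $P^*$.

Section 4 removes that hypothesis for lifted cover facets with $|S|\le n-3$. It gives an explicit facet test, and when $T\ne\emptyset$ it turns every inequality that fails the test into a facet of $P^*$. For the other knapsack facets without a zero coefficient we obtain a necessary condition and a sufficient one, but no characterization.

The closest later work is the sequel [2], in which Balas derives a facet of $P^*$ from any facet of the asymmetric traveling salesman polytope. Facets lifted from that polytope contain Hamiltonian cycles, whereas ours contain none once there are two clusters. Bérubé, Gendreau and Potvin [5] use lifted covers as cutting planes for the undirected problem. We know of no earlier correction or extension of Theorem 4.8 of [1].

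Several of our tools have precedents. Replacing a node by a set of nodes is the idea of clique lifting, due to Balas and Fischetti [3] and extended to $P^*$ in [2]. Sums of cutsets over disjoint sets occur in the generalized capacity constraints of vehicle routing (see Naddef and Rinaldi [8]). Our facet proofs patch together node potentials found on overlapping node sets, as Kaibel and Stephan [7] do for cardinality constrained cycles. The strengthening in Section 4 is a lifting of arc variables in the sense of Padberg [9].

## 2. THE CLUSTER INEQUALITIES

Let $\mathcal C\subset\mathbb R^A$ be the space of circulations. Then $P^*\subset\mathcal C$, and $\dim P^*=\dim\mathcal C=(n-1)^2$ by [1, Proposition 4.1]. Given a valid inequality $\pi x\ge b$ with $b>0$, call a tour *tight* if it attains equality. The tight tours lie in a hyperplane that misses the origin. Hence the face they span has dimension

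$$(n-1)^2-1-\nu, \tag{2.1}$$

where $\nu$ is the dimension of the space of linear forms on $\mathcal C$ that vanish on all tight tours. The inequality defines a facet if and only if $\nu=0$.

Let $H_k$, $k\in M=\{1,\dots,m\}$, be disjoint nonempty subsets of $N$, called *clusters*, with $m\ge1$. Let $Z$ be the set of remaining nodes. A *cluster inequality* is

$$\sum_{k\in M}a_k\,u(H_k)\ge b, \tag{2.2}$$

where $b$ and all $a_k$ are positive. The *parts* are the clusters and the singletons of $Z$.

For $K\subseteq M$, put $V_K=Z\cup\bigcup_{k\in K}H_k$. We call $K$ *feasible* if $V_K$ is feasible, and *tight* if moreover $a(K)=b$. A collection of parts is *compatible* if all of them lie in $V_K$ for one tight $K$. A cycle is *clustered* if the nodes that it visits in each part are consecutive on it.

**Proposition 2.1.** The inequality (2.2) is valid for $P^*$ if and only if no cluster is feasible and $a(K)\ge b$ for every feasible $K$. In that case a tour is tight if and only if it is clustered and the index set of the clusters it meets is tight.

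*Proof.* A feasible cluster has at least two nodes by (1.1), and a cycle through its nodes violates (2.2). Suppose therefore that no cluster is feasible. Then every feasible set meets at least two parts.

If $K$ is feasible, a clustered cycle with node set $V_K$ gives the left-hand side of (2.2) the value $a(K)$. Conversely, let $K$ index the clusters met by a tour. Then $K$ is feasible and $u(H_k)\ge1$ for $k\in K$. The left-hand side is thus at least $a(K)$, with equality exactly when the tour is clustered. ■

The facet property will be expressed through three conditions.

**(F1)** The incidence vectors of the tight sets $K$ span $\mathbb R^M$.

**(F2)** Every two clusters are compatible.

**(F3)** For each node $v$ that lies in $Z$ or in a cluster of two or more nodes, there is a tight $K$ such that $v\in V_K$ and $V_K-v$ is feasible.

We need two lemmas. Part (b) of the first is classical (see Berenguer [4], Grötschel and Padberg [6]).

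**Lemma 2.2.** Let $\gamma_{ij}$ be arc lengths on a complete digraph.

(a) If there are $p\ge2$ nodes and all Hamiltonian paths have the same length, then all arcs have the same length.

(b) If there are $p\ge3$ nodes and all Hamiltonian cycles have the same length, then $\gamma_{ij}=\lambda_i+\mu_j$ for some $\lambda,\mu$.

(c) Suppose the nodes are divided into at least four parts and all clustered Hamiltonian cycles have the same length. Then there are $\lambda,\mu$ with $\gamma_{ij}=\lambda_i+\mu_j$ whenever $i$ and $j$ lie in different parts. Thus, for $i,i',j,j'$ in four different parts,

$$\gamma_{ij}+\gamma_{i'j'}=\gamma_{ij'}+\gamma_{i'j}. \tag{2.3}$$

*Proof.* (a) Let $L$ be the common length. Deleting any arc of a Hamiltonian cycle leaves a path of length $L$. Hence all arcs of the cycle have the same length, namely $L/(p-1)$. Every arc lies on such a cycle.

(b) Fix a node $r$ and put $g_{ij}=\gamma_{ij}-\gamma_{ir}-\gamma_{rj}$ for $i,j\ne r$. The length of a Hamiltonian cycle is $\sum_{i\ne r}(\gamma_{ir}+\gamma_{ri})$ plus the $g$-length of the path left by deleting $r$. By (a), $g_{ij}$ is a constant $g$. Take $\lambda_i=\gamma_{ir}$ and $\mu_i=\gamma_{ri}+g$ for $i\ne r$, and $\lambda_r=-g$, $\mu_r=0$.

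(c) In each part $B_k$ choose a Hamiltonian path, from $e_k$ to $f_k$ say. These paths can be joined in any cyclic order. By (b), the matrix $(\gamma_{f_ke_l})_{k\ne l}$ is therefore a sum of a term depending on $k$ and a term depending on $l$. Choosing the paths so that $i,i'$ are last nodes and $j,j'$ are first nodes gives (2.3).

Now fix the paths and let $i\in B_k$. If $j,j'$ lie in two different parts other than $B_k$, choose $i'$ in a fourth part. By (2.3),

$$\gamma_{ij}-\gamma_{ij'}=\gamma_{i'j}-\gamma_{i'j'}=\gamma_{f_kj}-\gamma_{f_kj'}.$$

Two nodes $j,j'$ of the same part can be compared through a third part. Hence $\gamma_{ij}-\gamma_{f_kj}$ has one value $\lambda'_i$ for all $j\notin B_k$. Likewise, for $j\in B_l$, the difference $\gamma_{ij}-\gamma_{ie_l}$ has one value $\mu'_j$ for all $i\notin B_l$. Thus $\gamma_{ij}=\lambda'_i+\mu'_j+\gamma_{f_ke_l}$ for $i\in B_k$, $j\in B_l$, $k\ne l$, which has the required form. ■

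Suppose that (2.2) has at least four parts. Three parts form a *base* if, together with any fourth part, they are compatible. Given a base, the *linked* pairs of parts are those generated by the following rules.

**(L1)** Every pair containing a base part is linked.

**(L2)** If $B,D,D',B'$ are four distinct compatible parts and $\{B,D\}$, $\{D,D'\}$, $\{D',B'\}$ are linked, then $\{B,B'\}$ is linked.

**Lemma 2.3.** Let (2.2) be valid and satisfy (F1) and (F3). If there is a base for which all pairs of parts are linked, then (2.2) defines a facet of $P^*$.

*Proof.* Let $\gamma x=0$ for all tight tours. We show that $\gamma x=0$ on $\mathcal C$.

Consider first the arcs between different parts. For each part $B$ outside the base, apply Lemma 2.2(c) to a set $V_K$, with $K$ tight, that contains $B$ and the base. This gives potentials $\lambda^B,\mu^B$ on these four parts. The difference $(\lambda,\mu)$ of two such systems satisfies $\lambda_i+\mu_j=0$ whenever $i,j$ lie in different base parts. As there are three base parts, $\lambda$ is a constant $c$ on the base and $\mu=-c$ there.

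After shifting by constants, all the systems therefore agree on the base, and they define $\lambda,\mu$ on $N$. The lengths $\gamma'_{ij}=\gamma_{ij}-\lambda_i-\mu_j$ vanish, in both directions, between the two parts of any pair given by (L1).

Rule (L2) preserves this property. Indeed, for $i\in B$, $d\in D$, $d'\in D'$ and $j\in B'$, identity (2.3) gives

$$\gamma'_{ij}=\gamma'_{id}+\gamma'_{d'j}-\gamma'_{d'd}=0,$$

and $\gamma'_{ji}=0$ by symmetry. Hence $\gamma'$ vanishes on all arcs between different parts.

Next let $|H_k|\ge2$. By (F1), some tight $K$ contains $k$. In a clustered cycle with node set $V_K$, the path through $H_k$ can be replaced by any other Hamiltonian path of $H_k$. This changes neither tightness nor the value of $\sum(\lambda_i+\mu_j)x_{ij}=\sum(\lambda_i+\mu_i)y_i$. By Lemma 2.2(a), $\gamma'$ is constant on the arcs within $H_k$. The variables of these arcs sum to $y(H_k)-u(H_k)$. On $\mathcal C$ we can thus write

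$$\gamma x=\sum_v c_vy_v+\sum_{k\in M}d_k\,u(H_k),$$

where $v$ ranges over the nodes named in (F3).

For such a node $v$, take $K$ as in (F3). Clustered cycles with node sets $V_K$ and $V_K-v$ are both tight tours, and they give the same values to all $u(H_k)$. Hence $c_v=0$. It follows that $d(K)=0$ for every tight $K$, and then $d=0$ by (F1). ■

**Theorem 2.4.** Let (2.2) be valid for $P^*$. If $|Z|\ge2$, then (2.2) defines a facet of $P^*$ if and only if (F1), (F2) and (F3) hold.

For arbitrary $Z$, these conditions are necessary if there are at least three parts. They are sufficient if there are at least four parts and every four are compatible.

*Proof.* *Necessity.* Let there be at least three parts, as there are when $|Z|\ge2$. For each failing condition we give a form that vanishes on the tight tours but not on $\mathcal C$.

If (F1) fails, take $c\ne0$ with $c(K)=0$ for all tight $K$, and use $\sum c_ku(H_k)$. Assign the coefficient 0 to the singletons of $Z$. If the form vanished on all 2-cycles between parts, any two coefficients would sum to zero. With three parts this forces $c=0$.

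If $H_k$ and $H_l$ are not compatible, use $x_{ij}$ with $i\in H_k$ and $j\in H_l$.

If (F3) fails at $v\in H_k$, every tight tour that meets $H_k$ visits $v$. Use $y_v-u(H_k)$, which equals 1 on a 2-cycle through $v$ within $H_k$.

If (F3) fails at $v\in Z$, every tight tour visits $v$. Use $by_v-\sum a_ku(H_k)$, which is negative on a 2-cycle joining $H_1$ to a part other than $H_1$ and $\{v\}$.

*Sufficiency.* Suppose there are at least four parts and every four are compatible. Then any three form a base, and (L2) with two base parts in the middle links every remaining pair. Lemma 2.3 applies.

Now let $r,r'$ be distinct nodes of $Z$, and suppose there are at least four parts. By (F1) and (F2), any two parts are compatible together with $\{r\}$ and $\{r'\}$. Hence $\{r\},\{r'\},H_1$ form a base, and (L2) with $D=\{r\}$, $D'=\{r'\}$ links every remaining pair. Again Lemma 2.3 applies.

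There remains the case $|Z|=2$, $m=1$. By (F1), $a_1=b$. Since $u(H_1)=u(Z)$ on $\mathcal C$, the inequality is equivalent to $u(Z)\ge1$. Taking $Z$ as the only cluster gives $n-1\ge4$ parts. Conditions (F1)–(F3) hold because every $N-v$ is feasible, so the preceding case applies. ■

For $m=1$ and $a_1=b$ the three conditions always hold, and we recover Balas's theorem on (1.2). For $m\ge2$, condition (F1) prevents $M$ from being tight, since $M$ would then be the only tight set. These facets therefore contain no Hamiltonian cycle.

## 3. THE FACETS OF KP

We next apply Theorem 2.4 to the knapsack polytope, which is full dimensional by (1.1). Apart from the bounds $0\le y_i\le1$, its facets have the form

$$\sum_{i\in N}a_iy_i\ge b,\qquad a\ge0,\quad b>0. \tag{3.1}$$

We call these facets *nontrivial*. A *root* of (3.1) is a feasible set $V$ with $a(V)=b$.

If (3.1) defines a facet of $KP$, the incidence vectors of its roots span $\mathbb R^N$. In particular, every node lies in some root. Also, every node $v$ with $a_v=0$ is missed by some root, since otherwise the nonzero form $by_v-ay$ would vanish on all roots.

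**Theorem 3.1.** Let (3.1) define a facet of $KP$. If it defines a facet of $P^*$, then every two nodes lie in a common root. The converse holds if at least two coefficients $a_i$ are zero.

Further, if every four nodes lie in a common root, then (3.1) defines a facet of $P^*$, whatever the number of zero coefficients.

*Proof.* Take as clusters the singletons $\{i\}$ with $a_i>0$. The tight sets are then the sets $V\setminus Z$ with $V$ a root, and nodes are compatible exactly when they lie in a common root. The remarks above give (F1) and (F3). Every node lies in a root and $Z$ can be added to any root, so (F2) is equivalent to the stated condition on pairs. Now apply Theorem 2.4. ■

With only one zero coefficient there is a second obstruction, which we now determine. Fix a node $r$ with $a_r=0$, and let

$$\mathcal X=\{V-r\mid V\text{ is a root}\}.$$

Let $e$ be the number of unordered pairs of nodes of $N-r$ that lie in no member of $\mathcal X$.

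Form a graph on the members of $\mathcal X$ of size at least 2 by joining two members when they share at least two nodes. Let $\mathcal X_1,\dots,\mathcal X_d$ be the components of this graph that contain no feasible set.

Let $\Lambda$ be the matrix with a row for each $X\in\mathcal X$ and with $n-1+d$ columns, defined as follows. The first $n-1$ entries of row $X$ are the incidence vector of $X$. For $h=1,\dots,d$, the $h$th further entry is $|X|-1$ if $X\in\mathcal X_h$, and 0 otherwise.

**Theorem 3.2.** Let (3.1) define a facet of $KP$, and let $a_r=0$. The face of $P^*$ defined by (3.1) has dimension

$$(n-1)^2-1-2e-(n-1+d-\operatorname{rank}\Lambda).$$

In particular, it is a facet if and only if $e=0$ and $\Lambda$ has full column rank.

*Proof.* The $(n-1)^2$ quantities $y_i$ and $x_{ij}$ with $i,j\ne r$ determine a circulation, and so they are coordinates on $\mathcal C$. Each linear form on $\mathcal C$ thus has a unique expression

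$$\sum_{i\ne r}c_iy_i+\sum_{i,j\ne r}g_{ij}x_{ij}.$$

The tight tours are the cycles with node set $X+r$ for $X\in\mathcal X$, together with those with node set $X$ for feasible $X\in\mathcal X$.

If $|X|=1$, the form vanishes on the cycle through $X+r$ exactly when $c(X)=0$. Let $|X|\ge2$. By Lemma 2.2(a), the form vanishes on all cycles with node set $X+r$ exactly when $g$ has a constant value $g_X$ on the arcs within $X$ and

$$c(X)+(|X|-1)g_X=0.$$

If $X$ is itself feasible, then $|X|\ge2$. The cycles with node set $X$ add the equation $c(X)+|X|g_X=0$, which amounts to $g_X=0$.

Members that share two nodes have the same $g_X$, while members of different components have no arc in common. So there is one constant for each component, and it must be zero except on $\mathcal X_1,\dots,\mathcal X_d$. The remaining equations say that $c$, followed by these $d$ constants, lies in the kernel of $\Lambda$. The coefficients of the $2e$ arcs within no member of $\mathcal X$ are unrestricted. Hence $\nu=2e+n-1+d-\operatorname{rank}\Lambda$, and (2.1) gives the result. ■

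**Example 3.3.** Let $w=(3,2,2,2,1)$ and $w_0=U=5$. The valid inequality $y_1+y_2+y_3+y_4\ge2$ has as roots the six sets $\{i,j,5\}$ with $i<j\le4$, together with $\{1,2\}$, $\{1,3\}$ and $\{1,4\}$. They span $\mathbb R^5$, so this is a lifted cover facet with $S=\{2,3,4\}$ and $T=\{1\}$. Every two nodes lie in a common root. However, for $r=5$ we have $d=3$, and $\Lambda$ has six rows and seven columns. The inequality does not define a facet of $P^*$. Thus the two zero coefficients in Theorem 3.1 cannot be reduced to one, nor can $|Z|\ge2$ be relaxed to $|Z|\ge1$ in Theorem 2.4.

## 4. THE LIFTED COVER INEQUALITIES

We now strengthen knapsack facets by merging nodes into clusters. Let

$$y(S)+\sum_{t\in T}\alpha_ty_t\ge b \tag{4.1}$$

define a facet of $KP$, where $S\neq\emptyset$, $T\subseteq N\setminus S$, the $\alpha_t$ are positive integers, and $b\ge2$ is an integer. A partition $\mathcal H=\{H_1,\dots,H_q\}$ of $S$ gives the inequality

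$$\sum_{k=1}^qu(H_k)+\sum_{t\in T}\alpha_ty_t\ge b. \tag{4.2}$$

This is a cluster inequality, whose clusters are the classes $H_k$ and the singletons of $T$. It implies (4.1), because $u(H_k)\le y(H_k)$.

Call $\mathcal H$ *admissible* if (4.2) is valid for $P^*$. Call it *maximal* if it is admissible and merging any two classes destroys admissibility. The partition into singletons is admissible, so maximal partitions exist.

Since $b\ge2$, the requirement that $a(K)\ge b$ for all feasible $K$ already excludes a feasible class. By (1.1) and Proposition 2.1, this requirement alone is equivalent to admissibility.

**Lemma 4.1.** If $\mathcal H$ is admissible, then (4.2) satisfies (F1) and (F3). Merging two classes preserves admissibility if and only if they are not compatible.

*Proof.* Let $V$ be a root of (4.1), and let $K$ index the clusters that it meets. Then $K$ is feasible, and

$$b\le a(K)\le|V\cap S|+\alpha(V\cap T)=b.$$

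So $K$ is tight, and $V$ meets each cluster at most once. The surjective linear map $\mathbb R^N\to\mathbb R^M$ that sums the coordinates in each cluster therefore sends the incidence vector of $V$ to that of $K$. As the roots span $\mathbb R^N$, (F1) follows.

Let $v$ be a node named in (F3). If $v\in Z$, choose a root $V$ that misses $v$. Otherwise choose a root $V$ that contains another node of the cluster of $v$. In both cases $v\in V_K$ and $V\subseteq V_K-v$, which gives (F3).

The index sets available after merging $H_k$ and $H_l$ correspond to the sets $K$ that contain both or neither of $k,l$, with $V_K$ unchanged. The value $a(K)$ drops by 1 in the first case and stays the same in the second. By integrality, a violation arises exactly when some tight $K$ contains both. ■

**Theorem 4.2.** Suppose that either

(i) (4.1) is a lifted cover facet (1.3) with $T\ne\emptyset$ and $|S|\le n-3$, or

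(ii) (4.1) has $T=\emptyset$, $b\ge2$ and $|S|\le n-2$.

Then (4.2) defines a facet of $P^*$ if and only if $\mathcal H$ is maximal.

*Proof.* In both cases there are at least three parts, so necessity follows from Theorem 2.4 and Lemma 4.1. The same two results give sufficiency in case (ii), where $|Z|\ge2$.

Assume (i), and let $\mathcal H$ be maximal. By Lemmas 2.3 and 4.1, it suffices to find a base for which all pairs are linked.

Put $R=N\setminus S$. Each node of $R$ is a part by itself, and $|R|\ge3$. Number the classes so that the weights $\omega_k=w(H_k)$ are nonincreasing, and put $\Omega_j=\omega_1+\dots+\omega_j$. Let $\Delta=w(S)-U$. As $S$ is a minimal cover, $0<\Delta\le\omega_q$.

We describe an index set by a pair $(X,Q)$, where $X\subseteq\{1,\dots,q\}$ lists the classes included and $Q\subseteq T$ lists the nodes of $T$ left out. Since $w_0=w(R)+\Delta$ and $b=1+\alpha(T)$, the pair is tight exactly when

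$$|X|=\alpha(Q)+1\quad\text{and}\quad\omega(X)\ge w(Q)+\Delta. \tag{4.3}$$

In particular, every $(\{k\},\emptyset)$ is tight. Hence any three nodes of $R$ form a base. Fix one. By (L1), and by (L2) with two base nodes in the middle, every pair containing a node of $R$ is linked.

By maximality, every two classes occur together in some tight $(X,Q)$. It remains to show that, for each tight $(X,Q)$, the classes indexed by $X$ are pairwise linked. We use induction on $|Q|$.

If $|R\setminus Q|\ge2$, apply (L2) with two nodes of $R\setminus Q$ in the middle. This includes the cases $|Q|\le1$.

Otherwise $|Q|\ge2$. Put $j=\alpha(Q)$ and $s=\max X$, so that $s\ge j+1$. By (4.3),

$$w(Q)\le\Omega_j+\omega_s-\Delta.$$

Choose $t\in Q$ with the largest ratio $w_t/\alpha_t$, and put $Q'=Q-t$ and $j'=\alpha(Q')$. Then $|Q|-1\le j'\le j-1$. Since $\Omega_j/j\le\Omega_{j'}/j'$ and $\omega_s\ge\Delta$, we obtain

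$$w(Q')\le\frac{j'}{j}\,w(Q)\le\Omega_{j'}+\omega_s-\Delta.$$

Thus $(\{1,\dots,j',h\},Q')$ is tight for every $h$ with $j'<h\le s$. By the induction hypothesis,

$$\{H_i,H_h\}\text{ is linked whenever } i\le j' \text{ and } i<h\le s. \tag{4.4}$$

Let $k<l$ belong to $X$. If $k\le j'$, then (4.4) applies. If $k>j'$, replace the other $j-1$ members of $X$ by the $j-1$ smallest indices different from $k$ and $l$. The resulting pair is still tight, and it includes the indices $1,\dots,j'$.

If $Q\ne R$, take $p\in R\setminus Q$ and apply (L2) to $H_k,H_1,\{p\},H_l$. If $Q=R$, then $j'\ge2$, and we apply (L2) to $H_k,H_1,H_2,H_l$. In each case the three consecutive pairs are linked, either by (4.4) or because they contain a node of $R$. This completes the induction. ■

Example 3.3 shows that the bound $|S|\le n-3$ in case (i) cannot be raised to $n-2$. In case (i), maximality can also be tested quickly. For $j\ge1$, define

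$$W(j)=\min\{w(Q)\mid Q\subseteq T,\ \alpha(Q)\ge j\},$$

with $W(j)=\infty$ if there is no such $Q$.

**Corollary 4.3.** Let (1.3) be a lifted cover facet with $|S|\le n-3$. Let $q=|S|$, and let $\omega_1\ge\dots\ge\omega_q$ be the prizes of the nodes of $S$. Then (1.3) defines a facet of $P^*$ if and only if

$$W(j)+\sum_{k=j}^{q-2}\omega_k\le U\quad\text{for some } j\in\{1,\dots,q-1\}. \tag{4.5}$$

Further, if $T\ne\emptyset$, an inequality (4.2) that defines a facet of $P^*$ and implies (1.3) can be found in $O(n^2)$ arithmetic operations.

*Proof.* If $T=\emptyset$, then (4.5) fails. Also $|S|\ge2$ and no root contains two nodes of $S$, so by Theorem 3.1 the inequality does not define a facet of $P^*$.

Let $T\ne\emptyset$. We show that an admissible partition with class weights $\omega_1\ge\dots\ge\omega_q$ is maximal exactly when (4.5) holds. Here $q\ge2$, because $(\{1,\dots,q\},\{t\})$ is feasible for each $t\in T$, which forces $q\ge\alpha_t+1$.

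Among the sets of $j+1$ indices that contain $q-1$ and $q$, a heaviest one is $X_j=\{1,\dots,j-1,q-1,q\}$. Condition (4.5) says that some $(X_j,Q)$ with $\alpha(Q)\ge j$ is feasible. Admissibility then forces $\alpha(Q)=j$. Hence (4.5) holds exactly when $H_{q-1}$ and $H_q$ are compatible.

Any two indices lie in a set of $j+1$ indices that contains $1,\dots,j-1$, and such a set weighs at least as much as $X_j$. So if the two lightest classes are compatible, then by (4.3) all pairs of classes are. By Lemma 4.1, this proves the claim. The first statement follows by applying Theorem 4.2 to the partition into singletons.

For the second statement, start from the singletons and merge the two lightest classes for as long as (4.5) fails. By Lemma 4.1, each merger preserves admissibility. The final partition is maximal, so Theorem 4.2 applies. The values $W(1),\dots,W(|S|)$ take $O(n^2)$ operations by the usual knapsack recursion. There are fewer than $n$ rounds, each taking $O(n)$ operations. ■

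In Example 1.1 the procedure merges nodes 1 and 2 and then stops. It returns the facet $u(\{1,2\})+y_3+y_4\ge2$, which in loop variables reads

$$x_{12}+x_{21}+x_{11}+x_{22}+x_{33}+x_{44}\le2.$$

One lifted cover facet can give rise to very many facets of $P^*$.

**Corollary 4.4.** For infinitely many $n$ there is an instance in which a single lifted cover facet yields $n^{n-o(n)}$ distinct facets (4.2) of $P^*$.

*Proof.* Let $g\ge1$ and $h\ge2$. Let $S$ consist of a node $v$ of prize $h$ and $gh$ nodes of prize 1. Add a node $t$ of prize $h$ and a set $Z$ of two nodes of prize 1, and put $w_0=h+3$. Then $n=gh+4$ and $U=w(S)-1$, so $S$ is a minimal cover with $|S|=n-3$.

The inequality $y(S)+y_t\ge2$ is valid for $KP$. Its roots include $Z\cup\{t,i\}$ for $i\in S$, $Z\cup\{v,i\}$ for $i\in S-v$, and $\{v,t,z\}$ for $z\in Z$. These span $\mathbb R^N$, so it is a lifted cover facet.

Partition $S$ into $\{v\}$ and $g$ classes of size $h$. Together with $Z$, one cluster is infeasible and any two are feasible. The partition is therefore maximal, and Theorem 4.2 applies.

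Different partitions give different forms on $\mathcal C$, as the 2-cycles within $S$ show. They give different facets, since each facet spans $\mathcal C$ and the right-hand sides agree. The number of these partitions is $(gh)!/(g!\,(h!)^g)$, which is $n^{n-o(n)}$ for $h=\lceil\log_2g\rceil$ and $g\to\infty$. ■
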